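\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vd}{\bm{\delta}}
\newcommand{\bx}{\bar{\bm{x}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\operatorname{gen}}

\begin{document}

\title{How Fast Can Byzantine Agents Make Decentralized SGD Overfit? Matching Bounds in the Number of Epochs}
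\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye and Ling bounded the generalization error of Byzantine-resilient decentralized stochastic gradient descent (DSGD) by terms that do not decrease with the sample size. For strongly convex, convex and non-convex losses, these terms scale as $\rho$, $\rho\ln k$ and $\rho k$, where $\rho$ is the contraction constant of the aggregation rule and $k$ is the time. We determine how far they can be improved when the attacker knows everything except the samples that have not yet been drawn. For $T$ epochs and a growing sample size, we prove upper and lower bounds on the generalization error itself that match up to absolute constants in all three cases. With a sufficiently ill-conditioned strongly convex loss, the worst-case error is of order $\rho^2$ after one epoch, grows as $\rho^2e^T\sqrt{\ln(eT)}/T$, and reaches order $\rho$ only after about $\ln(1/\rho)$ epochs. The delay is due to sampling with replacement: under random reshuffling, two epochs suffice. With a convex loss, $\ln k$ becomes $\ln(e+T)$, and with a non-convex loss, $\rho k$ becomes $\ln(1+\rho T)$. The lower bounds hold for a standard aggregation rule, identically distributed data, and as few as one Byzantine agent.
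\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} decentralized learning, agents train a common model by alternating local gradient steps with exchanges among neighbors. Some agents may be Byzantine and send arbitrary messages. Robust aggregation rules, such as trimmed mean \cite{fang}, self centered clipping \cite{he} and iterative outlier scissor (IOS) \cite{wu}, limit their effect. Such rules still leave the Byzantine agents a small influence at every iteration, measured by a contraction constant $\rho$.

Ye and Ling \cite{ye} asked what this influence does to generalization. Using uniform stability, they obtained upper bounds whose Byzantine terms are independent of the number $Z$ of samples per agent, and concluded that more data cannot remove the error. An upper bound alone does not establish this conclusion. Moreover, their strongly convex bound does not distinguish one epoch from many, and their other two bounds diverge with $Z$ even for a single epoch. They list the dependence on time as a direction for future work.

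We settle this dependence in the large-sample limit. To make a model overfit, an attacker must first learn the training samples. After $T$ epochs of sampling with replacement, a fraction $e^{-T}$ of them is still unseen. These samples behave like test data, and they keep entering the gradient steps. We quantify both what the attacker learns and how strongly the unseen samples resist it.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Upper Bounds in the Number of Epochs:} For the algorithm, step sizes and aggregation rules of \cite{ye}, we prove dimension-free bounds for all three classes of losses. They hold against every attack that does not depend on undrawn samples.
\item \textbf{Matching Lower Bounds:} For IOS on a complete graph, we construct losses and attacks that attain these bounds up to absolute constants, simultaneously in $T$, $\rho$ and the parameters of the loss. Thus a non-vanishing generalization error does occur, for every $T>0$.
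\item \textbf{A Separation Between Sampling Schemes:} With a strongly convex loss of condition number $\kappa$, two epochs of random reshuffling are worse than two epochs of sampling with replacement by a factor $\Omega(\min\{\kappa-1,1/\rho\})$ in the worst case.
\end{itemize}

\subsection{Related works}
\noindent\textbf{Byzantine-Resilience.}
The optimization error of robust SGD is well studied; see \cite{wu} for decentralized networks and \cite{ruan} for tight server-based bounds. Ye, Sun and Ling \cite{yesun} remove the bounded gradient assumption from the strongly convex analysis of \cite{ye}, and again obtain upper bounds with a Byzantine term independent of $Z$. The closest lower bounds are those of Boudou et al.\ \cite{boudou}. They prove tight bounds on the \emph{uniform stability} of a server-based method when at least a third of the workers are Byzantine, and relate stability to generalization in an instance with one sample per worker. Our lower bounds concern the generalization error as $Z\to\infty$ and allow an arbitrarily small Byzantine fraction. We know of no earlier matching bounds in the number of epochs.

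\noindent\textbf{Generalization Error.}
Hardt et al.\ \cite{hardt} exploit the time at which a sample is first drawn, as does \cite[Theorem 4]{ye}. Uniform convergence can fail for convex losses in high dimension \cite{shalev,feldman}, and our losses contain a variant of Feldman's function \cite{feldman}. For attack-free SGD with non-smooth losses, Vansover-Hager et al.\ \cite{vansover} first observe the data and then steer the iterate toward a bad point. They show overfitting after two epochs without replacement, and after logarithmically many epochs in the sample size with replacement, by which time all samples have been seen. We follow this observe-then-steer plan, but must steer while a constant fraction of the data is unseen.

Three further ideas are borrowed. Hiding messages within the spread of the honest ones comes from \cite{baruch}. Our feedback is the extremal aiming rule of differential games \cite{krasovskii}. A Moreau envelope whose parameter shrinks with the remaining step sizes is used for last-iterate analysis by Condat and Richt\'arik \cite{condat}, who credit Grimmer and Shen.

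\subsection{Paper Organization}
Sections \ref{sec-prob} and \ref{sec-alg} describe the problem and the algorithm. Section \ref{sec-pre} gives the assumptions and our main tool, Section \ref{sec-main} states the results, and Section \ref{sec-con} concludes. The appendices contain the proofs.

\section{Problem Statement}\label{sec-prob}

An undirected graph connects $R$ honest agents, numbered $1,\dots,R$, and $B$ Byzantine agents. Honest agent $n$ holds samples $\xi_{n,1},\dots,\xi_{n,Z}$ with law $\mathcal{D}_n$. All samples are independent, and $\cS$ denotes their collection. The population and empirical risks of $\vx\in\R^d$ are
\[
F(\vx)=\frac1R\sum_{n=1}^R\E_{\xi\sim\mathcal{D}_n}f(\vx;\xi),\qquad
F_\cS(\vx)=\frac1{RZ}\sum_{n=1}^R\sum_{i=1}^Zf(\vx;\xi_{n,i}).
\]
Let $\bx^k$ be the average of the honest models at time $k$. We fix a number of epochs $T>0$, stop at $K=\lfloor TZ\rfloor$, and study
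\begin{equation}\label{eq-gen}
\gen(T):=\limsup_{Z\to\infty}\ \sup\ \E\big[F(\bx^K)-F_\cS(\bx^K)\big].
\end{equation}
The supremum is over the dimension, loss, distributions, initial point and attack, subject to the assumptions of Section \ref{sec-pre}. The graph, the aggregation rules, the step sizes and the constants of the loss class are fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\section{Byzantine-resilient DSGD}\label{sec-alg}

All honest agents start from $\vx^0$. At time $k$, agent $n$ draws an index $i_n^k$, sets $\xi_n^k=\xi_{n,i_n^k}$, and sends
\[
\vx_n^{k+\frac12}=\vx_n^k-\alpha^k\nabla f(\vx_n^k;\xi_n^k)
\]
to its neighbors. It then obtains $\vx_n^{k+1}$ by applying a deterministic aggregation rule to its own message and those it receives. The average of the honest messages is $\bx^{k+\frac12}$.

\begin{Definition}[Contraction constant \cite{wu,ye}]\label{def-rho}
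Let $W=[w_{nm}]\in\R^{R\times R}$ be row stochastic and supported on the diagonal and the edges. The rules have virtual mixing matrix $W$ and contraction constant $\rho$ if, for all honest messages $\vx_m$ and all Byzantine messages, the output of each honest agent $n$ is within $\rho\max_m\|\vx_m-\hat\vx_n\|$ of $\hat\vx_n=\sum_mw_{nm}\vx_m$. The maximum is over $n$ and its honest neighbors.
\end{Definition}

As in \cite{ye}, put $\beta=1-\|(I-\frac1R\bm1\bm1^\top)W\|^2$ and $\chi^2=\frac1R\|W^\top\bm1-\bm1\|^2$.

Our lower bounds use the \emph{IOS setting}, in which the graph is complete and $1\le B\le R/17$. Each agent repeats the following $B$ times: among the remaining messages other than its own, it discards one that is farthest from the average of all remaining messages. It then averages the $R$ messages that are left. In this setting we write $\rho=2B/(R-B)$, which Lemma \ref{lem-drift} justifies. The hypothesis $\rho<\beta/(8\sqrt R)$ of \cite{ye} holds here whenever $B\le\sqrt R/18$.

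\section{Preliminaries}\label{sec-pre}

\subsection{Assumptions}

\begin{assumption}[Smoothness and bounded gradients]\label{as-loss}
Each $f(\cdot;\xi)$ is $L$-smooth on $\R^d$. There is a closed convex set $\cX$ containing all honest models $\vx_n^k$ on which $\|\nabla f(\cdot;\xi)\|\le M$ for all $\xi$. For the convex and non-convex classes, $\cX=\R^d$.
\end{assumption}

\begin{assumption}[Sampling with replacement]\label{as-samp}
The indices $i_n^k$ are uniform on $\{1,\dots,Z\}$, mutually independent, and independent of $\cS$.
\end{assumption}

Let $\cF^k$ be generated by the attacker's independent random seed and by all indices and samples drawn before time $k$.

\begin{assumption}[Causal attack]\label{as-causal}
The Byzantine messages at time $k$ are $\cF^{k+1}$-measurable.
\end{assumption}

The attacker may thus know the loss, the distributions, and all past and current samples and messages in the network. This covers the four attacks tested in \cite{ye} and the threat model of \cite{boudou}. Theorems 1--3 of \cite{ye} do not need causality, while our upper bounds do.

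We use the step sizes of \cite{ye}. They are $\alpha^k=\frac1{\mu(k+k_0)}$ for $\mu$-strongly convex losses, $\frac1{k+k_0}$ for convex losses, and $\frac1{L(k+k_0)}$ for non-convex losses. The constant $k_0$ satisfies $k_0\ge8/\beta$ and $\alpha^0\le1/L$.

Below, $C$ denotes finite constants that depend only on fixed parameters, and not on $Z$ or on anything in the supremum in \eqref{eq-gen}. Except in Appendix \ref{app-low}, $o(1)$ denotes a quantity bounded by $CZ^{-1/C}$.

\begin{Definition}[Drift bound]
A number $\eps>0$ is a drift bound for the rules if, in every run and at every time,
\begin{equation}\label{eq-drift}
\|\bx^{k+1}-\bx^{k+\frac12}\|\le\eps\alpha^k,\qquad\max_n\|\vx_n^k-\bx^k\|\le C\alpha^k.
\end{equation}
\end{Definition}

\begin{lemma}[Drift of robust rules]\label{lem-drift}
(a) If $\rho<\beta/(8\sqrt R)$, then every positive $\eps\ge8(2\rho\sqrt R+\chi)M/\beta$ is a drift bound.
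(b) In the IOS setting, Definition \ref{def-rho} holds with $W=\frac1R\bm1\bm1^\top$ and $\rho=2B/(R-B)$, and $\eps=8\rho M\le M$ is a drift bound.
\end{lemma}

\subsection{Risk on the Unseen Samples}

In place of uniform stability, we interpolate between the two risks. Let $U_n^k$ be the set of indices that agent $n$ has not drawn before time $k$, and let $p_k=(1-1/Z)^k$. Define
\[
F^k=\frac1{RZp_k}\sum_{n}\sum_{i\in U_n^k}f(\cdot;\xi_{n,i}),\qquad
Y_k=\E F^k(\bx^K),\qquad
r_k^2=\E\big\|\bx^K-\E[\bx^K\mid\cF^k]\big\|^2.
\]
We assume $f(\vx^0;\xi)=0$, since subtracting this value changes neither the algorithm nor the expected error. Set $\mu=0$ for convex losses and $\mu=-L$ for non-convex losses, and let $\Lambda=L-\mu$. For $\lambda>0$ and a strongly convex loss, let
\[
\Psi_\lambda(\vx)=F_\cS(\vx)-\min_{\vz}\Big\{F_\cS(\vz)+\frac{\|\vx-\vz\|^2}{2\lambda}\Big\}.
\]

\begin{lemma}[Generalization error via unseen samples]\label{lem-inc}
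Suppose that Assumptions \ref{as-loss}--\ref{as-causal} and \eqref{eq-drift} hold. The generalization error equals $Y_K-Y_0+o(1)$. Uniformly in $0\le k\le k'\le K$,
\begin{equation}\label{eq-inc1}
Y_{k'}-Y_k\le\Big(1-\frac{p_{k'}}{p_k}\Big)\min\Big\{2Mr_k,\frac{\Lambda r_k^2}2\Big\}+o(1).
\end{equation}
For a strongly convex loss and any fixed $\lambda>0$, we also have
\begin{equation}\label{eq-inc2}
Y_{k'}-Y_k\le\Big(\frac1{p_{k'}}-\frac1{p_k}\Big)\Big(\E\Psi_\lambda(\bx^K)+\frac{r_k^2}{2\lambda}\Big)+o(1).
\end{equation}
\end{lemma}

\section{Generalization Error Analysis}\label{sec-main}

Assumptions \ref{as-loss}--\ref{as-causal} are in force unless stated otherwise. Every lower bound below also holds with $\liminf$ in \eqref{eq-gen}. It is attained in dimension $O(RZ)$, with identical local distributions, by Byzantine agents that observe only the messages sent to them.

\subsection{Generalization Error with Strongly Convex Loss}

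\begin{theorem}[Strongly convex loss]\label{thm-sc}
Let $\kappa=L/\mu$ and
\[
\Gamma(\eps,T)=\frac{\min\{T,1\}}{\mu}\max_{0<s\le1}\min\Big\{\eps Ms,\ (\kappa-1)\eps^2s^2,\ \eps^2s\sqrt{\ln(e/s)}\;e^{(1-s)T}\Big\}.
\]
For all rules with drift bound $\eps$, we have $\gen(T)\le40\,\Gamma(\eps,T)$. In the IOS setting, $\gen(T)\asymp\Gamma(\rho M,T)$.
\end{theorem}

Informally, the attacker watches for $(1-s)T$ epochs and spends the remaining time moving the model a distance $\eps s/\mu$. It chooses a direction in which the loss is flat on the samples it has seen and steep on all others. The first two terms limit the slope through $M$ and $L$. The third arises because a fraction $e^{-(1-s)T}$ of the training samples also sees this slope and pushes back.

Two regimes of the IOS setting are worth stating. If $T\ge1$ and $e^T\sqrt{\ln(eT)}\le\min\{1/\rho,(\kappa-1)/T\}$, then $s=1/T$ is optimal up to a constant factor, and
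\begin{equation}\label{eq-exp}
\gen(T)\asymp\frac{\rho^2M^2}{\mu}\cdot\frac{e^T\sqrt{\ln(eT)}}{T}.
\end{equation}
If $T\ge2\ln(1/\rho)$, then $s=1/2$ gives $\gen(T)\asymp\min\{\rho,(\kappa-1)\rho^2\}M^2/\mu$.

Now let $\kappa\ge1+1/\rho$ and fix $\gamma\in(0,1)$. The error is $O(\rho^{1+\gamma}M^2/\mu)$ for $T\le(1-\gamma)\ln(1/\rho)$. Taking $s=\gamma/(1+\gamma)$ shows that it is $\Omega(\gamma^2\rho M^2/\mu)$ for $T\ge(1+\gamma)\ln(1/\rho)$. The linear dependence on $\rho$ in \cite[Theorem 1]{ye} therefore becomes correct at about $\ln(1/\rho)$ epochs.

\subsection{Generalization Error with Convex Loss}

\begin{theorem}[Convex loss]\label{thm-c}
For all rules with drift bound $\eps$,
\[
\gen(T)\lesssim\min\{T,1\}\min\big\{\eps M\ln(e+T),\ L\eps^2\ln^2(e+T)\big\}.
\]
In the IOS setting, $\gen(T)$ has exactly this order with $\eps=\rho M$.
\end{theorem}

The factor $\ln k$ in \cite[Theorem 2]{ye} thus becomes the logarithm of the number of epochs, and it cannot be reduced further. When $L\ge1/\rho$, the error is linear in $\rho$ already after one epoch. The delay in \eqref{eq-exp} is a benefit of strong convexity.

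\subsection{Generalization Error with Non-Convex Loss}

\begin{theorem}[Non-convex loss]\label{thm-nc}
For all rules with drift bound $\eps\le M$,
\[
\gen(T)\lesssim\frac{M^2}{L}\ln\Big(1+\frac{\eps T}{M}\Big).
\]
In the IOS setting, $\gen(T)\asymp\frac{M^2}{L}\ln(1+\rho T)$.
\end{theorem}

The bound in \cite[Theorem 3]{ye} is linear in the number of iterations. The true error is linear in the number of epochs up to $T=1/\rho$, and logarithmic afterwards.

\subsection{New Features}

Table \ref{tab} compares the results. Removing the factor $R$ is routine (Lemma \ref{lem-drift}), and the substance lies in the dependence on $T$ and $\rho$. All three errors tend to zero with $T$, and the last two are unbounded in $T$. Hence no dimension-free, time-uniform bound exists for the last two classes without further assumptions.

\begin{table}[h]
\centering
\caption{The IOS setting with $k=\lfloor TZ\rfloor$, $T\ge1$ and $Z\to\infty$.}\label{tab}
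\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccc}
\hline
loss & Byzantine term in \cite{ye} & exact order\\
\hline
strongly convex & $\rho RM^2/\mu$ & $\Gamma(\rho M,T)$, see \eqref{eq-exp}\\
convex & $\rho RM^2\ln k$ & $M^2\min\{\rho\ln(e+T),\,L\rho^2\ln^2(e+T)\}$\\
non-convex & $\rho RM^2k/L$ & $(M^2/L)\ln(1+\rho T)$\\
\hline
\end{tabular}
\end{table}

The sampling scheme also matters.

\begin{theorem}[Sampling without replacement]\label{thm-rr}
Replace Assumption \ref{as-samp} by any scheme whose indices are independent of $\cS$ and which draws every sample during the first $Z$ iterations, such as random reshuffling. In the IOS setting with a strongly convex loss, for every $T\ge2$,
\[
\gen(T)\gtrsim\min\{\rho,(\kappa-1)\rho^2\}\,M^2/\mu.
\]
\end{theorem}

With replacement, Theorem \ref{thm-sc} gives $\gen(2)\lesssim\rho^2M^2/\mu$ for every $\kappa$.

\begin{remark}
The growth in \eqref{eq-exp} is growth of the test loss. Let $\vx^*$ minimize $F$. By \eqref{eq-opt} below, the optimization error is at most $\eps^2/(2\mu)+o(1)$ for every $T$. Also, $\E[F_\cS(\vx^*)-\min F_\cS]\le\E\|\nabla F_\cS(\vx^*)\|^2/(2\mu)=o(1)$. The limiting worst-case excess risk $\E F(\bx^K)-F(\vx^*)$ therefore lies between $\gen(T)$ and $\gen(T)+\eps^2/(2\mu)$.
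\end{remark}

\section{Conclusions}\label{sec-con}

We have determined the large-sample generalization error of Byzantine-resilient DSGD under causal attacks as a function of the number of epochs. The upper bounds cover all rules and graphs considered in \cite{ye}. The lower bounds concern IOS on complete graphs, with losses that depend on $Z$ and $T$. We do not claim that the dependence on $\beta$, $\chi$ and $R$ in Lemma \ref{lem-drift}(a) is optimal, and it remains open whether another rule can delay overfitting for longer.

\appendices

\section{Proofs of the Upper Bounds}\label{app-up}

In all appendices, we divide a strongly convex loss by $\mu$ and a non-convex loss by $L$. This divides $M$, $\eps$ and the error by the same factor, and leaves the iterates unchanged once the step size is rescaled. We then have
\[
\alpha^k=1/(k+k_0),\qquad\mu\in\{1,0,-1\},
\]
with $\Lambda=\kappa-1$, $L$ and $2$ in the three cases. By \eqref{eq-drift} and smoothness,
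\begin{equation}\label{eq-avg}
\bx^{j+1}=\bx^j-\alpha^j(\vg^j-\bm\eta^j),\qquad
\E[\vg^j\mid\cF^j,\cS]=\nabla F_\cS(\bx^j),\qquad
\|\bm\eta^j\|\le\eps+C\alpha^j,
\end{equation}
where $\vg^j=\frac1R\sum_n\nabla f(\bx^j;\xi_n^j)$. Also $\|\bx^{j+1}-\bx^j\|\le(M+\eps)\alpha^j$, so $\|\bx^j-\vx^0\|\le C\ln Z$ for $j\le K$. Lemmas \ref{lem-unseen}--\ref{lem-moreau} are stated and proved in Appendix \ref{app-lem}.

Let $k(t)=\max\{\lceil\sqrt Z\rceil,\lfloor tZ\rfloor\}$, so that $p_{k(t)}=e^{-t}+o(1)$. Since $1-p_{k(0)}\le k(0)/Z$ and $r_0\le C\ln Z$, \eqref{eq-inc1} gives $Y_{k(0)}-Y_0\le o(1)$. It remains to bound $Y_K-Y_{k(0)}$.

\subsection{Upper Bound in Theorem \ref{thm-sc}}
Write
\[
\ell(s)=\sqrt{\ln(e/s)},\quad P(s)=\min\{\eps Ms,\Lambda\eps^2s^2\},\quad Q(s)=\eps^2s\,\ell(s)e^{(1-s)T},
\]
and let $\Gamma_0=\max_s\min\{P(s),Q(s)\}$ and $Y(s)=Y_{k((1-s)T)}$.

At $k=k((1-s)T)$, Lemma \ref{lem-reach} gives $r_k\le\eps s+o(1)$. Take $\lambda=s/\ell(s)$. Since $1\le\ell(s)\le1/s$, we have $\ln(1+1/\lambda)\le\ln(2/s^2)\le2\ell(s)^2$. By Lemma \ref{lem-moreau},
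\[
\E\Psi_\lambda(\bx^K)+\frac{r_k^2}{2\lambda}\le\frac32\eps^2s\,\ell(s)+\frac12\eps^2s\,\ell(s)+o(1).
\]
For fixed $0\le s'<s\le1$, Lemma \ref{lem-inc} therefore yields
\begin{equation}\label{eq-block}
Y(s')-Y(s)\le2\big(1-e^{-(s-s')T}\big)\min\big\{P(s),\,e^{(s-s')T}Q(s)\big\}+o(1).
\end{equation}
If $T\le1$, the choice $s'=0$, $s=1$ gives $\gen(T)\le2eT\Gamma_0$.

If $T>1$, put $J=\lceil T\rceil$ and $s_i=i/J$, so that $1/2<T/J\le1$. Let $j\ge1$ be the first index with $Q(s_j)\le P(s_j)$. If there is none, then \eqref{eq-block} gives $\gen(T)\le2P(1)\le2\Gamma_0$. Otherwise $Q(s_j)\le\Gamma_0$ and $P(s_{j-1})\le\Gamma_0$. As $\ell$ is decreasing,
\[
Q(s_i)\le(1+i-j)e^{-(i-j)/2}Q(s_j)\qquad(i\ge j).
\]
Apply \eqref{eq-block} to $[0,s_{j-1}]$ and to each $[s_{i-1},s_i]$ with $i\ge j$. Summing gives
\[
\gen(T)\le2\Gamma_0+2e(1-e^{-1/2})^{-2}\Gamma_0\le40\,\Gamma_0.
\]

\subsection{Upper Bounds in Theorems \ref{thm-c} and \ref{thm-nc}}
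Put $t_0=T$ and $t_j=2^{-j}\min\{T,1\}$ for $j\ge1$. Let $J=O(\ln Z)$ be the first index with $t_J\le Z^{-1/2}$, so that $k(t_J)=k(0)$. We have $1-p_{k(t_{j-1})}/p_{k(t_j)}\le\min\{1,t_{j-1}\}=2t_j$. Hence \eqref{eq-inc1} gives
\begin{equation}\label{eq-dyadic}
Y_K-Y_{k(0)}\le\sum_{j=1}^Jt_j\min\big\{4Mr_{k(t_j)},\ \Lambda r_{k(t_j)}^2\big\}+o(1).
\end{equation}

For a convex loss, Lemma \ref{lem-reach} gives $r_{k(t_j)}\le\eps\ln(T/t_j)+o(1)\le2j\eps\ln(e+T)+o(1)$. The claim follows because $\sum_jj^22^{-j}$ is finite.

For a non-convex loss, put $\tau=\eps T/M\le T$. If $t_j\ge\tau$, Lemma \ref{lem-reach} gives $r_{k(t_j)}\le M\tau/t_j+o(1)$. Such terms occur only when $\tau\le1/2$, and they contribute at most $4M^2\tau+o(1)$ to \eqref{eq-dyadic}.

If $t_j<\tau$, apply Lemma \ref{lem-reach} up to time $k(t_jM/\eps)$, and bound each later step by $2M\alpha^k$. This gives
\[
r_{k(t_j)}\le M+2M\ln(\tau/t_j)+o(1).
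\]
These terms contribute $\lesssim M^2t_*(1+\ln(\tau/t_*))+o(1)$, where $t_*$ is the largest $t_j<\tau$ with $j\ge1$. If $\tau\le1$, then $\tau/2\le t_*<\tau$. If $\tau>1$, then $t_*=1/2$. In both cases $\gen(T)\lesssim M^2\ln(1+\tau)$.

\section{Proofs of the Lower Bounds}\label{app-low}

We work in the IOS setting with the normalization of Appendix \ref{app-up}, and we may assume $\Lambda>0$. Here $o(1)$ means convergence to zero as $Z\to\infty$. Put
\[
\sigma=M/8,\qquad\eps_0=\frac{B\sigma}{8R}\asymp\rho M,\qquad N=2RZ,\qquad\mu_+=\max\{\mu,0\}.
\]
Each claimed rate changes by at most a constant factor when $\eps$ does. By Lemma \ref{lem-drift}(b), it therefore suffices to prove the lower bounds with $\eps_0$.

The model space is the orthogonal sum of a \emph{code space} $\R^{64N}$, a \emph{clock space}, and a \emph{label space} $\R^N$. Let $\cW$ be the sum of the first two. Choose unit vectors $\vw_A$ in the code space, one for each $A\subseteq\{1,\dots,N\}$, with pairwise inner products at most $1/4$. Normalized random sign vectors work, since by Hoeffding's inequality they fail with probability at most $4^Ne^{-2N}<1$.

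The attacker will move the model along $\vw_A$, where $A$ records the samples it has seen. The clock keeps the loss flat on the unseen samples until shortly before the end, which leaves them little time to push back.

\subsection{Reference Paths}
Let $\theta\ge0$ denote the sum of the remaining step sizes, so that training ends at $\theta=0$. For each class of losses we specify a function $\varphi$ on $\cW$, numbers $s,r,V>0$, a unit vector $\vu$ in the clock space, and a path
\[
\vy(\theta)=a(\theta)\vw+\vc(\theta).
\]
Here $\vw$ is any unit vector in the code space, and $\vc(\theta)$ lies in the clock space. They have the following properties, with $\theta_*=\min\{s,r/(2V)\}$.
\begin{itemize}
\item[(P1)] $\varphi-\frac{\mu}2\|\cdot\|^2$ is convex and $\frac\Lambda2$-smooth, and $\varphi-\frac{\mu_+}2\|\cdot\|^2$ is $2\sigma$-Lipschitz.
\item[(P2)] $\vy$ is Lipschitz and piecewise $C^1$, and the force $\nabla\varphi(\vy)-\vy'$ has norm at most $\eps_0$.
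\item[(P3)] $0\le a\le a(0)=r$, and $a=0$ on $[s,\infty)$. The quantity $\langle\vu,\vc(\theta)-\vc(0)\rangle$ is nonnegative, and is at least $V\theta$ for $\theta\le s$.
\item[(P4)] For $\theta\le\theta_*$ and all $\vx$, $\langle\vx-\vy(\theta),\nabla\varphi(\vx)-\nabla\varphi(\vy(\theta))\rangle\ge-\frac{4V}r\|\vx-\vy(\theta)\|^2$.
\end{itemize}

\noindent\textbf{Convex case.} Take $\varphi(\vx)=\sigma\langle\vu,\vx\rangle$, $\vc(\theta)=\sigma\theta\vu$, $s=\ln(e+T)$ and $a(\theta)=\eps_0(s-\theta)_+$. Then (P1)--(P4) hold with $V=\sigma$ and $r=\eps_0s$.

\medskip
\noindent\textbf{Non-convex case.} Keep $\vc$ and $V=\sigma$. Let $\Pi$ be the projection onto the code space, and put
\[
\varphi(\vx)=\sigma\langle\vu,\vx\rangle-\int_0^{\|\Pi\vx\|}\min\{v,\sigma\}\,dv.
\]
Set $\tau=\eps_0T/\sigma$ and $s=\ln(\sigma/\eps_0)+\ln(e+\tau)$. On $[0,s]$, let $a$ solve $-a'=\min\{a+\eps_0,\sigma\}$ with $a(s)=0$. It reaches $\sigma-\eps_0$ after time $\ln(\sigma/\eps_0)$ and then moves at speed $\sigma$, so $r\ge\sigma\ln(e+\tau)$. The force is $(\min\{a+\eps_0,\sigma\}-\min\{a,\sigma\})\vw$ for $\theta<s$ and zero for $\theta>s$. Thus (P1)--(P3) hold.

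The gradient of the integral is $\sigma\Pi\vx/\max\{\|\Pi\vx\|,\sigma\}$. Consequently,
\[
\|\nabla\varphi(\vx)-\nabla\varphi(\vy)\|\le\frac{2\sigma\|\vx-\vy\|}{\max\{\|\Pi\vy\|,\sigma\}}.
\]
For $\theta\le\theta_*$ we have $a(\theta)\ge r-\sigma\theta\ge r/2$, which gives (P4).

\medskip
\noindent\textbf{Strongly convex case.} The attacker now has to drive the clock itself. It does so by displacing several coordinates that relax at different rates. Fix $s\in(0,1]$. Let $J=\min\{\lfloor\log_2(1/s)\rfloor,\lfloor\sigma^2/\eps_0^2\rfloor\}$ if $\Lambda s\ge1$, and $J=0$ otherwise. The clock space has coordinates $c_0,\dots,c_J$, and $\vu=(1,\dots,1)/\sqrt{J+1}$.

For $1\le i\le J$ put $\nu_i=1/(2^is)\in[1,\Lambda/2]$. Let $H_i'(c)$ be $(\nu_i-1)c$ clipped to $[-\eps_0,\eps_0]$, and let
\[
\varphi(\vx)=\tfrac12\|\vx\|^2+\sum_{i=1}^JH_i(c_i).
\]
Since $\eps_0\sqrt J\le\sigma$, (P1) holds, and (P4) follows from convexity. Define
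\[
a(\theta)=\eps_0(1-e^{\theta-s})_+,\qquad c_0(\theta)=\eps_0e^{\min\{\theta,1\}-1},\qquad
-c_i'=-\nu_ic_i+\frac{\eps_0}6\,1_{\{2^{i-1}s<\theta<2^is\}},
\]
with $c_i=0$ on $[2^is,\infty)$. We have $0\le\nu_ic_i\le\eps_0/6$, so no clipping occurs on the path. The forces act on the disjoint intervals $(0,s)$, $(2^{i-1}s,2^is)$ and $(1,\infty)$, which gives (P2).

To check (P3), it suffices to take $\theta\le1$, since $\vc$ is constant beyond $1$. First, $c_0(\theta)-c_0(0)\ge\eps_0\theta/e$. If $\theta\le2^{i-1}s$, then
\[
c_i(\theta)-c_i(0)\ge\nu_ic_i(0)\theta=\frac{\eps_0}6(1-e^{-1/2})e^{-1/2}\theta\ge\frac{\eps_0\theta}{30}.
\]
If $\theta>2^{i-1}s$, then $c_i(\theta)-c_i(0)\ge-c_i(0)\ge-2^{i-1}s\,\eps_0/6$. These negative terms sum to at least $-\eps_0\theta/3$, which the coordinate $c_0$ outweighs, and there are none for $\theta\le s$. Hence (P3) holds with
\begin{equation}\label{eq-V}
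V=\eps_0\sqrt{J+1}/30,\qquad r=\eps_0(1-e^{-s})\ge\eps_0s/2.
\end{equation}

\subsection{The Attack}

\begin{proposition}\label{prop}
Take any of the three constructions and let $t=Te^{-s}$. Put $p=e^{-t}$ under Assumption \ref{as-samp}. Under the sampling of Theorem \ref{thm-rr}, suppose that $t>1$, and put $p=0$ and $V/p=\infty$. There are instances and causal attacks with
\[
\E[F(\bx^K)-F_\cS(\bx^K)]\ge\frac{(1-p)\,r}{800}\min\{V/p,\ \Lambda r,\ \sigma\}-o(1).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the loss.} Every sample is a uniform label $\xi\in\{1,\dots,N\}$. Let $G=\frac1{100}\min\{V/p,\Lambda r,\sigma\}$. For $\vx\in\cW$, define
\begin{align*}
l_A(\vx)&=\langle\vw_A,\vx\rangle-\langle\vu,\vx-\vc(0)\rangle-r/2,\\
h_0(\vx;\xi)&=G\max\Big\{0,\max_{A\not\ni\xi}l_A(\vx)\Big\},\\
h(\vx;\xi)&=\min_{\vx'}\Big\{h_0(\vx';\xi)+\frac\Lambda4\|\vx-\vx'\|^2\Big\}.
\end{align*}
The function $h_0$ is convex and $\sqrt2G$-Lipschitz. Its Moreau envelope $h$ is therefore convex, $\sqrt2G$-Lipschitz and $\frac\Lambda2$-smooth, with gradient $\frac\Lambda2(\vx-\vx')$ at the minimizer $\vx'$ \cite[Chapter 12]{bc}. In particular $\|\vx-\vx'\|\le3G/\Lambda\le0.03r$. Since $0\le h\le h_0$, both $h$ and $\nabla h$ vanish wherever $h_0$ does.

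With $\vz$ in the label space, the loss is
\[
f((\vx,\vz);\xi)=\varphi(\vx)+h(\vx;\xi)+\frac{\mu_+}2\|\vz\|^2+\sigma z_\xi.
\]
By (P1), its curvature lies in $[\mu,L]$, and $f-\frac{\mu_+}2\|\cdot\|^2$ is $3.5\sigma$-Lipschitz.

\emph{Step 2: the messages.} The Byzantine agents receive all honest messages, so they can compute every honest model and gradient. The label coordinates of a gradient reveal the sample.

Let $\theta_k=\sum_{j=k}^{K-1}\alpha^j$, and let $k_*$ be the last time with $\theta_k\ge s$. Then $k_*/Z\to t$. Let $A_*$ be the set of labels drawn before time $k_*$, take $\vw=\vw_{A_*}$, and put $\vy^k=\vy(\theta_k)$. The attacker knows $\vy^k$ at time $k$, since $\vy^k$ does not involve $\vw$ for $k\le k_*$. Initialize at $\vx^0=(\vy^0,\bm0)$.

Let $\vd^k$ be the $\cW$-component of $\bx^k$ minus $\vy^k$, and let $\vv^k=-\vd^k/\|\vd^k\|$, with $\vv^k=\bm0$ if $\vd^k=\bm0$. Put $k_1=0$ if $\mu=1$, and $k_1=k_*$ otherwise. Call round $k$ \emph{active} if $k\ge k_1$ and the $R$ labels drawn in it are distinct. In an active round, all Byzantine agents send
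\[
\bx^{k+\frac12}+\tfrac14\sigma\alpha^k\vv^k.
\]
In other rounds they send a common, sufficiently distant point. As they are a minority, IOS then discards all their messages, and every honest agent obtains $\bx^{k+\frac12}$.

We claim that the honest messages have diameter at most $4G\alpha^k$ in $\cW$ and $2\sigma\alpha^k$ in the label space, and that no Byzantine message is discarded in an active round. Suppose that this holds before time $k$. Any two honest outputs of the previous round differ by exchanging at most $B$ honest messages. Since $B/R\le1/16$ and $\alpha^{k-1}\le\frac32\alpha^k$, the models $\vx_n^k$ have diameters at most $\frac38G\alpha^k$ and $\frac3{16}\sigma\alpha^k$ in the two spaces. This is also true for $k=0$.

A gradient step on a common sample expands distances by at most $3/2$ in $\cW$ and at most $1$ in the label space. Changing the sample moves the result by at most $2\sqrt2G\alpha^k$ in $\cW$, and by exactly $\sqrt2\sigma\alpha^k$ in the label space. The diameter bounds follow. Moreover, in an active round any two honest messages are at least $\sigma\alpha^k$ apart.

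Consider a stage of IOS in an active round at which only honest messages have been discarded. At least two removable honest messages remain, so one of them is at least $\sigma\alpha^k/2$ from the current average. The distance from a Byzantine message to that average is at most
\[
\tfrac14\sigma\alpha^k+\tfrac BR(2\sigma+4G)\alpha^k<\tfrac12\sigma\alpha^k.
\]
So an honest message is discarded again, and the claim follows. In an active round with $\vd^k\ne\bm0$, we conclude that
\begin{equation}\label{eq-push}
\langle\bx^{k+1}-\bx^{k+\frac12},\vv^k\rangle\ge\frac BR\Big(\frac\sigma4-4G\Big)\alpha^k\ge\eps_0\alpha^k.
\end{equation}

If $\mu\le0$, Assumption \ref{as-loss} holds on the whole space. If $\mu=1$, let $\cX$ be the ball of radius $4\sigma$ about the origin, which contains $\vx^0$. When the models lie in $\cX$, every retained message has norm at most $(1-\alpha^k)4\sigma+3.75\sigma\alpha^k$. Hence the models stay in $\cX$, where the gradients have norm at most $7.5\sigma\le M$.

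\emph{Step 3: tracking.} By (P3), $l_A(\vy^k)\le-r/4$ for $A\ne A_*$, and $l_{A_*}(\vy^k)\le0$ when $\theta_k\ge\theta_*$. Therefore
\begin{equation}\label{eq-flat}
\nabla h(\vy^k;\xi)=\bm0\quad\text{unless }\theta_k<\theta_*\text{ and }\xi\notin A_*.
\end{equation}
If $\mu\le0$, then $\nabla\varphi(\vc(\theta))=\sigma\vu$, so the $\cW$-components follow $\vy^k$ exactly until time $k_*$. Thus $\vd^{k_1}=\bm0$ in all cases.

By (P2), $\vy^{k+1}-\vy^k$ is within $\eps_0\alpha^k+C(\alpha^k)^2$ of $-\alpha^k\nabla\varphi(\vy^k)$. In an active round, \eqref{eq-push} cancels the contribution of this force to $\langle\vd^k,\vd^{k+1}-\vd^k\rangle$. The honest models are within $C\alpha^k$ of $\bx^k$, the map $\nabla h(\cdot;\xi)$ is monotone, and $\|\vd^{k+1}-\vd^k\|\le C\alpha^k$. Expanding the square gives, for $k\ge k_1$,
\[
\|\vd^{k+1}\|^2\le(1-2\mu_k\alpha^k)\|\vd^k\|^2+2\alpha^kb_k\|\vd^k\|+C(\alpha^k)^2,
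\]
where
\[
b_k=\frac1R\sum_n\|\nabla h(\vy^k;\xi_n^k)\|+\eps_0\,1_{\{k\text{ is not active}\}}+C\alpha^k.
\]
Here $\mu_k=\mu$, except that (P4) allows $\mu_k=\max\{\mu,-4V/r\}$ when $\theta_k<\theta_*$.

Apply Lemma \ref{lem-rec} pathwise from $k_1$ to $K$. Its weights satisfy $\omega_k\le C/K$ throughout, and $\omega_k\le e^2\alpha^k$ when $\theta_k<\theta_*$. A round $k\ge k_1$ is inactive with probability at most $R^2/N$. By \eqref{eq-flat}, up to a term that tends to zero in probability,
\[
\|\vd^K\|\le\sqrt2e^2G\sum_{k<K:\ \theta_k<\theta_*}\frac{\alpha^k}R\sum_n1_{\{i_n^k\in U_n^{k_*}\}}.
\]
For the sampling of Theorem \ref{thm-rr}, the sets $U_n^{k_*}$ are empty for large $Z$. Under Assumption \ref{as-samp}, the indicators are independent given these sets, and their means $|U_n^{k_*}|/Z$ tend to $p$ in probability (see the proof of Lemma \ref{lem-unseen}). By Chebyshev's inequality, the double sum is at most $p\theta_*+o(1)$ in probability. Since $\sqrt2e^2Gp\theta_*\le0.06r$, we have $\|\vd^K\|\le r/10$ with probability $1-o(1)$.

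\emph{Step 4: the error.} On the ball of radius $0.13r$ about $\vy^K=r\vw+\vc(0)$, we have $l_{A_*}\ge r/4$ and $l_A<0$ for all $A\ne A_*$. Suppose that $\|\vd^K\|\le r/10$. The minimizers defining $h$ at the final model then lie in this ball. So $h$ equals zero there for $\xi\in A_*$, and takes one common value $h_*\ge Gr/4$ for all $\xi\notin A_*$.

Let $n_*$ be the number of distinct pairs $(n,i)$ drawn before time $k_*$. The set $A_*$ has empirical probability at least $n_*/(RZ)$ and population probability at most $n_*/(2RZ)$. Hence $h$ contributes at least
\[
\frac{Gr}{8}\cdot\frac{n_*}{RZ}
\]
to $F(\bx^K)-F_\cS(\bx^K)$, and $n_*/(RZ)\to1-p$ in probability.

The event $\|\vd^K\|>r/10$ contributes $o(1)$. Indeed, $\|\vd^K\|\le C$ always, because $\cX$ is bounded if $\mu=1$ and $\theta_{k_1}\le C$ otherwise, so $h\le C$ at the final model. The term $\sigma z_\xi$ also contributes $o(1)$, since the label component of $\bx^K$ has norm $O(\ln Z)$ and the empirical label frequencies have expected Euclidean error at most $(RZ)^{-1/2}$. The remaining terms of $f$ do not depend on $\xi$.
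\end{proof}

\subsection{Completing the Proofs of Theorems \ref{thm-sc}--\ref{thm-rr}}

For Theorem \ref{thm-sc}, $t=Te^{-s}\ge\max\{(1-s)T,T/e\}$, so $1-p\gtrsim\min\{T,1\}$ and $1/p\ge e^{(1-s)T}$. We bound $V$ using \eqref{eq-V}. If $\Lambda s<1$, then $V\gtrsim\Lambda\eps_0s$. Otherwise $J=\lfloor\sigma^2/\eps_0^2\rfloor$ and $V\gtrsim\sigma$, or $J=\lfloor\log_2(1/s)\rfloor$ and $V\gtrsim\eps_0\sqrt{\ln(e/s)}$. In each case Proposition \ref{prop} gives
\[
\gen(T)\gtrsim\min\{T,1\}\,\eps_0s\,\min\big\{\eps_0\sqrt{\ln(e/s)}\,e^{(1-s)T},\ \Lambda\eps_0s,\ M\big\}.
\]
Maximizing over $s$ proves the lower bound.

For Theorem \ref{thm-c}, $t=T/(e+T)$, so $1-p\gtrsim\min\{T,1\}$. Substituting $V=\sigma$ and $r=\eps_0\ln(e+T)$ proves the claim.

For Theorem \ref{thm-nc}, $t=\tau/(e+\tau)$, $V=\sigma$, $\Lambda=2$ and $r\ge\sigma\ln(e+\tau)$. Hence
\[
\gen(T)\gtrsim\sigma^2\min\{\tau,1\}\ln(e+\tau)\ge\sigma^2\ln(1+\tau),\qquad\tau\asymp\rho T.
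\]

For Theorem \ref{thm-rr}, use the strongly convex construction with $s=1/2$. Then $t\ge2e^{-1/2}>1$, and Proposition \ref{prop} gives $\gen(T)\gtrsim\min\{\Lambda\eps_0^2,\eps_0M\}$.

\section{Useful Lemmas and Their Proofs}\label{app-lem}

\begin{proof}[Proof of Lemma \ref{lem-drift}]
(a) This is a pathwise version of the consensus argument in \cite{wu,ye}. Let $X^k$ have the honest models as rows, let $D=I-\frac1R\bm1\bm1^\top$, and put $q_k=\|DX^{k+\frac12}\|_F$. By Definition \ref{def-rho}, each row of $X^{k+1}-WX^{k+\frac12}$ has norm at most $2\rho q_k$. Since $DW=DWD$,
\[
\|DX^{k+1}\|_F\le\big(\sqrt{1-\beta}+2\rho\sqrt R\big)q_k\le(1-\beta/4)q_k.
\]
Thus $q_{k+1}\le(1-\beta/4)q_k+\sqrt RM\alpha^{k+1}$. As $\alpha^k\le(1+\beta/8)\alpha^{k+1}$, induction gives $q_k\le8\sqrt RM\alpha^k/\beta$. Finally, $W^\top\bm1-\bm1$ is orthogonal to $\bm1$, so $\|\bx^{k+1}-\bx^{k+\frac12}\|\le(2\rho+\chi/\sqrt R)q_k$.

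(b) Translate so that the honest messages have mean zero, and let $\Delta$ be their largest norm. If no honest message is discarded, the output is zero. Otherwise, let $\vz$ be the current average when the first honest message is discarded. Every remaining Byzantine message is then within $\Delta+\|\vz\|$ of $\vz$. The deviations from $\vz$ sum to zero, so $R\|\vz\|\le B(\Delta+\|\vz\|)$. These Byzantine messages therefore have norm at most $\Delta(R+B)/(R-B)$. The output exchanges at most $B$ honest messages for them, so its norm is at most $2B\Delta/(R-B)$.

Now let $q_k=\max_n\|\vx_n^{k+\frac12}-\bx^{k+\frac12}\|$. Each $\vx_n^{k+1}$ is within $\rho q_k$ of $\bx^{k+\frac12}$, so $q_{k+1}\le2\rho q_k+2M\alpha^{k+1}$. Since $\rho\le1/8$, induction gives $q_k\le8M\alpha^k$.
\end{proof}

Let $\Phi^k=\E[F_\cS\mid\cF^k]$. This is the empirical risk with each unseen loss replaced by its expectation.

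\begin{lemma}[Unseen samples are fresh]\label{lem-unseen}
Let $k\le K$, and let $\vy$ be $\cF^k$-measurable with $\|\vy-\vx^0\|\le C\ln Z$. Then $F^k(\vy)-F(\vy)$, $\nabla F^k(\vy)-\nabla F(\vy)$ and $\nabla F_\cS(\vy)-\nabla\Phi^k(\vy)$ are $o(1)$ in mean square.
\end{lemma}
\begin{proof}
All losses and gradients at $\vy$ are bounded by $C\ln^2Z$, and $p_k\ge1/C$. Given $\cF^k$, the unseen samples are independent and have their original laws. The three conditional variances are thus at most $C\ln^4Z/Z$. The third quantity has conditional mean zero. The conditional means of $F^k(\vy)$ and $\nabla F^k(\vy)$ differ from $F(\vy)$ and $\nabla F(\vy)$ only in that agent $n$ has the extra weight $|U_n^k|/(Zp_k)$. This weight has mean one. Its variance is at most $C/Z$, because $(1-2/Z)^k\le p_k^2$ shows that the events $\{i\in U_n^k\}$ are negatively correlated.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-inc}]
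Write $\vx=\bx^K$. We have $F^0=F_\cS$, and $\vx$ is $\cF^K$-measurable by causality. Lemma \ref{lem-unseen} gives the first claim.

Next write $F^{k'}-F^k=\sum_{n,i}\gamma_{n,i}f(\cdot;\xi_{n,i})$. The coefficient is $\frac1{RZ}(\frac1{p_{k'}}-\frac1{p_k})$ on $U_n^{k'}$, is $-\frac1{RZp_k}$ on $U_n^k\setminus U_n^{k'}$, and is zero elsewhere. The positive and the negative coefficients each have total mass $1-p_{k'}/p_k$, up to $o(1)$ in mean square. For $\vy$ as in Lemma \ref{lem-unseen}, the value and gradient of $F^{k'}-F^k$ at $\vy$ are $o(1)$ in mean square. Therefore
\[
Y_{k'}-Y_k=\E\sum_{n,i}\gamma_{n,i}\big(f(\vx;\xi_{n,i})-f(\vy;\xi_{n,i})\big)+o(1)=\E\sum_{n,i}\gamma_{n,i}D_{n,i}+o(1),
\]
where $D_{n,i}=f(\vx;\xi_{n,i})-f(\vy;\xi_{n,i})-\langle\nabla f(\vy;\xi_{n,i}),\vx-\vy\rangle$.

Take $\vy=\vy_0:=\E[\vx\mid\cF^k]\in\cX$. The first expression gives the first bound in \eqref{eq-inc1}. The second gives the other bound, because $\frac\mu2\|\vx-\vy\|^2\le D_{n,i}\le\frac L2\|\vx-\vy\|^2$.

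For \eqref{eq-inc2}, let $\vy$ minimize $\Phi^k+\|\cdot-\vy_0\|^2/(2\lambda)$. It is $\cF^k$-measurable and within $\lambda M$ of $\vy_0$. By Lemma \ref{lem-unseen}, $\nabla F_\cS(\vy)=(\vy_0-\vy)/\lambda$ up to $o(1)$ in mean square. Since $D_{n,i}\ge0$, we may increase every $\gamma_{n,i}$ to $\frac1{RZ}(\frac1{p_{k'}}-\frac1{p_k})$. It remains to note that
\begin{align*}
F_\cS(\vx)-F_\cS(\vy)-\frac{\langle\vy_0-\vy,\vx-\vy\rangle}\lambda
&\le F_\cS(\vx)-F_\cS(\vy)-\frac{\|\vx-\vy\|^2}{2\lambda}+\frac{\|\vx-\vy_0\|^2}{2\lambda}\\
&\le\Psi_\lambda(\vx)+\frac{\|\vx-\vy_0\|^2}{2\lambda}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[A recursion]\label{lem-rec}
Let $\zeta_j,b_j\ge0$, $|\mu_j|\le1$ and $\zeta_k=0$. Suppose that
\[
\zeta_{j+1}^2\le(1-2\mu_j\alpha^j)\zeta_j^2+2\alpha^jb_j\zeta_j+C(\alpha^j)^2\qquad(k\le j<k').
\]
With $\omega_j=\alpha^j\prod_{i=j+1}^{k'-1}(1-\mu_i\alpha^i)$, we have
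\[
\zeta_{k'}\le\sum_{j=k}^{k'-1}\frac{\omega_jb_j}{1-\alpha^j}+\Big(C\sum_{j=k}^{k'-1}\omega_j^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $\pi_j=1-\mu_j\alpha^j$ and $b_j'=\alpha^jb_j/(1-\alpha^j)$. The hypothesis implies $\zeta_{j+1}^2\le(\pi_j\zeta_j+b_j')^2+C(\alpha^j)^2$. Starting from zero, define $v_{j+1}=\pi_jv_j+b_j'$ and $w_{j+1}=(\pi_j^2w_j^2+C(\alpha^j)^2)^{1/2}$. Induction and the triangle inequality in $\R^2$ give $\zeta_j\le v_j+w_j$.
\end{proof}

\begin{lemma}[Reach of the attacker]\label{lem-reach}
Let $\sqrt Z\le k\le k'\le K$, with $k'/k\le C$ if $\mu=-1$. There is an $\cF^k$-measurable $\vy$ such that
\[
\big(\E\|\bx^{k'}-\vy\|^2\big)^{1/2}\le o(1)+\eps\cdot
\begin{cases}1-k/k',&\mu=1,\\ \ln(k'/k),&\mu=0,\\ k'/k-1,&\mu=-1.\end{cases}
\]
For $k'=K$, the same bound holds for $r_k$.
\end{lemma}
\begin{proof}
Set $\vy^k=\bx^k$ and $\vy^{j+1}=\vy^j-\alpha^j\nabla\Phi^k(\vy^j)$. These points are $\cF^k$-measurable, and the gradients at them are bounded by $C$. For $\mu=1$, this is because gradient descent does not increase the distance to the minimizer of $\Phi^k$, which is within $M$ of $\bx^k$.

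Let $\zeta_j^2=\E\|\bx^j-\vy^j\|^2$. Expand the square using \eqref{eq-avg}, and replace $\nabla\Phi^k(\vy^j)$ by $\nabla F_\cS(\vy^j)$ using Lemma \ref{lem-unseen}. Since $F_\cS$ has curvature at least $\mu$, the hypothesis of Lemma \ref{lem-rec} holds with $\mu_j=\mu$ and $b_j=\eps+o(1)$. The weights are $\omega_j=(1+o(1))j^{\mu-1}/(k')^\mu$, and $\sum_j\omega_j^2\le C/k$. Summing proves the bound with $\vy=\vy^{k'}$. The last claim holds because the conditional mean minimizes the mean square distance.
\end{proof}

\begin{lemma}[Proximal gap of the last iterate]\label{lem-moreau}
For $\mu=1$ and fixed $\lambda>0$,
\[
\E\Psi_\lambda(\bx^K)\le\lambda\eps^2\Big(1+\frac14\ln\Big(1+\frac1\lambda\Big)\Big)+o(1).
\]
\end{lemma}
\begin{proof}
Let $\Delta_j=\E[F_\cS(\bx^j)-\min F_\cS]$, so that $\Delta_0\le M^2/2$. Smoothness, \eqref{eq-avg} and the inequality $\|\nabla F_\cS\|^2\ge2(F_\cS-\min F_\cS)$ give $\Delta_{j+1}\le(1-\alpha^j)\Delta_j+\alpha^j\eps^2/2+C(\alpha^j)^2$. Unrolling,
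\begin{equation}\label{eq-opt}
\Delta_j\le\frac{\eps^2}2+\frac{C\ln(j+2)}{j+1}.
\end{equation}

Put $\psi(\vx,\nu)=\Psi_\nu(\vx)/\nu$. Let $\vz$ be the minimizer in the definition of $\Psi_\nu(\vx)$, and write $\vg=\nabla F_\cS(\vx)$ and $\vq=\nabla F_\cS(\vz)=(\vx-\vz)/\nu$. The envelope theorem gives $\nabla\Psi_\nu=\vg-\vq$ and $\partial_\nu\Psi_\nu=\|\vq\|^2/2$. Convexity gives $0\le\Psi_\nu\le\nu\langle\vg,\vq\rangle-\nu\|\vq\|^2/2$. Hence
\begin{equation}\label{eq-psi}
\nabla_{\vx}\psi=\frac{\vg-\vq}\nu,\qquad
-\partial_\nu\psi=\frac{\Psi_\nu}{\nu^2}-\frac{\|\vq\|^2}{2\nu}\le\frac{\langle\vg-\vq,\vq\rangle}\nu.
\end{equation}
These derivatives are $C$-Lipschitz on $\cX\times[\lambda,\lambda+1]$. Indeed, monotonicity gives $\|\vq\|\le\|\vg\|\le M$, and $\vz$ is $1$-Lipschitz in $\vx$. It is also $M$-Lipschitz in $\nu$, since $\vz$ is the minimizer for the pair $(\vx+(\nu'-\nu)\vq,\nu')$ as well.

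Let $\lambda_j=\lambda+\sum_{i=j}^{K-1}\alpha^i$ and $j_0=\lfloor K/2\rfloor$. For large $Z$ we have $1/2\le\lambda_{j_0}\le\lambda+1$. Since $\Psi_\nu\le F_\cS-\min F_\cS$, \eqref{eq-opt} gives $\E\psi(\bx^{j_0},\lambda_{j_0})\le\eps^2+o(1)$. For $j\ge j_0$, evaluate $\vg$ and $\vq$ at $(\bx^j,\lambda_j)$. By \eqref{eq-avg} and \eqref{eq-psi},
\begin{align*}
\E\psi(\bx^{j+1},\lambda_{j+1})-\E\psi(\bx^j,\lambda_j)
&\le\frac{\alpha^j}{\lambda_j}\,\E\big[-\|\vg-\vq\|^2+\eps\|\vg-\vq\|\big]+C(\alpha^j)^2\\
&\le\frac{\eps^2\alpha^j}{4\lambda_j}+C(\alpha^j)^2.
\end{align*}
Finally, $\alpha^j/\lambda_j\le\ln(\lambda_j/\lambda_{j+1})$. Summing from $j_0$ to $K-1$ and multiplying by $\lambda_K=\lambda$ completes the proof.
\end{proof}

\end{document}
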